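# Minimum Vehicle Routing with a Common Deadline Has No Constant-Factor Approximation in the Manhattan Plane Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In minimum vehicle routing with a common deadline, clients must be covered by as few paths as possible, each starting at a depot and having length at most $D$. Constant-factor approximations are known on trees. We prove that the problem is NP-hard to approximate within any constant factor, even for points in the plane under the Manhattan distance (with coordinates and $D$ given in binary). The same holds for closed tours, and for clients placed in an edge-weighted planar grid.

We also show that the natural linear relaxation has integrality gap $\Omega(\log^* n)$ on $n$ points in the plane, under both the Manhattan and the Euclidean distance.

## 1 Introduction

How many vehicles does a depot need in order to reach all its clients by a given time? This question, also known as distance-constrained vehicle routing, has a long history in Operations Research [14].

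Nagarajan and Ravi [15] gave a 4-approximation on trees and an $O(\log D)$-approximation on general metrics. They showed that the natural linear relaxation has constant integrality gap on trees, and asked whether this is true in every metric. For closed tours on trees, the ratio was later improved to 2 [16], and to about 1.691 in pseudo-polynomial time [10]. On general metrics, Friggstad and Swamy [12] obtained the ratio $O(\min\{OPT,\log D/\log\log D\})$ and described a constant factor as a long-standing open problem. The published hardness bounds that we know of are 2 in general, since deciding whether one vehicle suffices is NP-complete, and 3/2 on trees [16].

The neighbouring problems all suggest that a constant factor should be attainable, at least in the plane. A constant is known in every metric if the paths may start anywhere [1], if the deadline may be exceeded by a fixed fraction [15], or if the deadline is replaced by a uniform bound on detours [12]. In the plane, the traveling salesman problem has an approximation scheme under both the Euclidean and the Manhattan distance [2]. We show that the common deadline problem behaves differently.

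**Problem definition:** An instance consists of a metric space $(V,d)$ on $n$ points, a root $r\in V$, and a bound $D$. The other points are *clients*. A *route* is a path from $r$ of length at most $D$, and $OPT$ is the least number of routes that cover all clients. The relaxation $\mathcal{LP}$ of [15] assigns nonnegative weights of minimum total to the routes, so that the routes through each client have total weight at least 1. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

**Our results:** For every constant $c$, it is NP-hard to approximate $OPT$ within a factor $c$ when $V\subset\mathbb Z^2$ and $d$ is the Manhattan distance (Theorem 2, Section 5). This rules out a constant factor for planar graphs with designated clients, and for metrics of bounded doubling dimension, unless P = NP. We also prove that $\mathcal{LP}$ has integrality gap $\Omega(\log^* n)$ in the Manhattan plane and in the Euclidean plane (Theorem 1, Section 3.1). This answers the question of [15] negatively.

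The coordinates in our hard instances have polynomially many bits. We do not settle the approximability for polynomially bounded coordinates, or for the Euclidean distance.

The proof places copies of one gadget at geometrically decreasing scales. In any one copy, a vehicle that must travel further has less room for detours, so the vehicles are ranked by mobility. Every vehicle is slow in early copies and fast in late ones, and consequently no rank can be reinforced cheaply in all copies (Section 2). Within a copy, the slow vehicles stay on horizontal lanes, and their positions encode a solution of an NP-hard problem (Section 4). The fast vehicles check that solution. For this we construct a point pattern that can be served by any one of several squads of vehicles, but not by small fractions of all the squads together (Section 3).

The hierarchy of squads was suggested by the $\Omega(\log^* n)$ integrality gap for fire containment on trees [6] and its connection to non-uniform $k$-center [5]. Section 4 uses the long code and a decoding by disjoint lists, in the style of [9]. It also uses one resource for each forbidden combination of choices, an idea familiar from hardness proofs for vector scheduling [7] and min-max optimization [13]. The only outside result we rely on is the hardness of Label Cover.

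## 2 Ranking Vehicles by Their Slack

All curves are directed and polygonal. The *waste* of a segment is its Euclidean length minus the increase in abscissa along it, which is nonnegative. For an open interval $I$, let $\omega_\gamma(I)$ be the total waste of the parts of $\gamma$ whose abscissa lies in $I$. On a rectilinear curve, waste equals vertical travel plus twice the leftward travel.

**Lemma 1.** *Suppose $\gamma$ passes through two points whose heights differ by at least $\varepsilon$, and whose abscissas lie in $I$ at distance at least $\varepsilon$ from both ends. Then the part of $\gamma$ between these points has waste at least $\varepsilon^2/(3|I|)$ over $I$.*

**Proof:** Suppose this part stays over $I$, and let $x\le |I|$ be the horizontal distance between the points. Its waste is at least $\sqrt{x^2+\varepsilon^2}-x\ge\varepsilon^2/(3|I|)$. Otherwise it reaches an end of $I$. Then some piece of it over $I$ moves left by at least $\varepsilon$, and has waste at least $2\varepsilon$. ■

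A *strip* consists of positive integers $B$ and $H\le X$, and a finite set of clients in $(0,X)\times[0,H]$. A *forward curve* in a rectangle is a rectilinear curve that crosses it from left to right, stays inside it, and never moves left. We use two kinds of solutions for a strip.

- A *schedule* consists of forward curves $\gamma_1,\dots,\gamma_B$, where $\gamma_p$ has vertical travel at most $16^{-p}X$. We call $p$ the *rank* of $\gamma_p$.
- For real $k>0$, a *$k$-fleet with allowance $\eta$* is a family of arbitrary curves, each with a rank in $[B]$. For every $m\ge1$, at most $km$ curves have rank at most $m$. A curve of rank $p$ has waste at most $22\cdot4^{-p}X+\eta$ over $(0,X)$.

**Lemma 2.** *For every strip there is a routing instance in the plane, consisting of a root and $B$ scaled copies of the strip, with the following properties.*

*(a) If a schedule visits every client of the strip with at least $\mu$ of its curves, then some $2B-1$ routes cover every client at least $\mu$ times. This holds under both distances.*

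*(b) If $OPT\le kB$ under the Manhattan distance, then some $k$-fleet with allowance $H$ visits all clients of the strip. Under the Euclidean distance the same holds with allowance $4^BH$.*

**Proof:** Let $\Lambda=X+H$ and $D=\Lambda/3$, and put the root at the origin. For $i\in[B]$, *box $i$* is a copy of the rectangle $[0,X]\times[0,H]$ and its clients, scaled by $4^{-i}$. The lower left corner of box 1 is the root. The lower left corner of box $i+1$ is the upper right corner of box $i$. Thus these two corners of box $i$ have $\ell_1$-norms $D-\frac43 4^{-i}\Lambda$ and $D-\frac13 4^{-i}\Lambda$.

(a) For $j\in[2B-1]$, vehicle $j$ crosses boxes $1,\dots,\min\{j,B\}$ from corner to corner. In box $i$, put $p=j-i+1$. If $p\le B$, the vehicle moves up to the start of the copy of $\gamma_p$, follows it, and moves up to the corner. Otherwise it moves only up and right. Every curve of the schedule is then followed in every box.

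The total downward travel of vehicle $j$ is at most
$$\sum_{p\ge1}4^{-(j+1-p)}16^{-p}X=4^{-j}X/12 .$$
Its length is the norm of its endpoint plus twice this travel. That is at most $D-\frac134^{-j}\Lambda+\frac164^{-j}X\le D$. Shortcutting to the clients gives a route under either distance.

(b) Take a solution with at most $kB$ routes. The *class* of a route is the largest index of a box in which it visits a client. Let $\nu_j$ be the number of routes of class $j$, and let $T_i=\sum_{j=i}^B(\nu_j-k)$. Since $T_1\le0=T_{B+1}$, the minimum of $T_1,\dots,T_{B+1}$ is attained at some $i\le B$. For this $i$ we have
$$\nu_i+\dots+\nu_{i+m-1}\le km\quad\text{for all }m\ge 1,$$
where $\nu_j=0$ for $j>B$. Give each route of class $j\ge i$ the rank $p=j-i+1$. These routes visit all clients of box $i$, and they satisfy the counting condition of a $k$-fleet. We bound their waste after box $i$ is mapped back onto the strip. Let $c$ be a client of box $j$ on a route of class $j$.

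Under the Manhattan distance, draw the route as a rectilinear curve of the same length. Its rightward and upward travel total at least $\|c\|_1$, so its leftward and downward travel total at most $\frac434^{-j}\Lambda$. Project the curve onto box $i$, one coordinate at a time. This keeps its visits to the box and increases neither leftward nor downward travel. Its upward travel is now at most its downward travel plus the height of the box. After scaling by $4^i$, its waste is therefore at most
$$\tfrac83\,4^{i-j}\Lambda+H\le22\cdot4^{-p}X+H .$$

Under the Euclidean distance, let $x$ be the abscissa of $c$. The route ends at abscissa at least $x-(D-x)$, so its whole waste is at most $2(D-x)$. The height of $c$ is at most $H/3$, so $D-x\le\frac434^{-j}\Lambda+H/3$. Scaling by $4^i$ gives the stated bound. ■

For a family $\Gamma$ of ranked curves, define the potential
$$\Phi_\Gamma(I)=\sum_{\gamma\in\Gamma}2^{\mathrm{rank}(\gamma)}\,\omega_\gamma(I).$$
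In a $k$-fleet, $\sum_\gamma2^{-\mathrm{rank}(\gamma)}\le\sum_{m\ge1}km2^{-m-1}=k$. So if $\Gamma$ consists of its curves of rank at most $b$, then
$$\Phi_\Gamma((0,X))\le22kX+kb\,2^b\eta .\tag{1}$$

## 3 A Pattern That Needs One Large Squad

Fix $K\ge1$ and integers $n_0,\dots,n_{K+1}$. Write $M_t=2^{n_t}$, and assume
$$M_0\ge64,\qquad 40M_t\le n_{t+1}<80M_t\quad(0\le t\le K).\tag{2}$$
Put $\ell_t=M_t^2$ and $b_t=14n_t$. Note that $b_{t+1}\le1120M_t$. We abbreviate $M=M_{K+1}$ and $\ell=\ell_{K+1}$.

We define a pattern $P^Q$ for each $Q\subseteq[K]$. Let $d_t=n_t$ if $t\in Q$ or $t=K+1$, and let $d_t=2n_t$ for all other $t$, including $t=0$. Put $\varepsilon_t=4^{-d_t}/2$.

A binary string $z$ has *height* $y(z)=\sum_iz_i4^{-i}$ and *cell* $J(z)=[y(z),\,y(z)+4^{-|z|}/3]$. The cell of $z$ contains the cells of all extensions of $z$. Distinct strings of length $d$ have cells at distance at least $\frac234^{-d}$.

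We construct $P_0,\dots,P_{K+1}$ in turn, and set $P^Q=P_{K+1}$. The *lanes* of $P_t$ are the strings of length $d_t$. Its clients are pairs $(x,z)$, where $z$ is a lane and $x\in(0,\ell_t)$ is a multiple of $\varepsilon_t$. In particular $P_t$ has at most $2\ell_t8^{d_t}$ clients. A curve *visits* $(x,z)$ if it contains the point $(x,y(z))$. It *touches* $(x,z)$ if it meets the segment $\{x\}\times J(z)$.

The pattern $P_0$ consists of all pairs $(x,z)$ in which $x$ is an odd multiple of $\varepsilon_0$. Given $P_t$, let $g=5M_t$, so that $d_t<g$ and $8g\le d_{t+1}$. We construct $P_{t+1}$ as follows.

1. A *window* is a pair $(u,v)$ of strings with $|u|\in\{0,g,\dots,7g\}$ and $|v|=g-d_t$. Choose $|u|$ uniformly, and then $u$ and $v$ uniformly. Let $\pi(u,v)$ be the resulting probability.
2. An *image* of $P_t$ for the window $(u,v)$, with $a=|u|$, occupies an interval $(x_0,x_0+4^{-a}\ell_t)$. For every client $(x,z)$ of $P_t$, it contains the clients $(x_0+4^{-a}x,\,z')$ for all lanes $z'$ of $P_{t+1}$ that extend $uzv$.
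3. Divide $(0,\ell_{t+1})$ into one *block* of length $\pi(u,v)\ell_{t+1}$ for each window. Fill each block with consecutive images for its window.

Step 3 is possible because the ratio of block length to image length is $2^{a+d_t-g-3}M_{t+1}^2/M_t^2$, a power of two that is at least 1. All abscissas are multiples of $\varepsilon_{t+1}$. There are at most $2^{8g}\le M_{t+1}$ windows.

**Lemma 3.** *For each $\tau\in Q$, the clients of $P^Q$ can be visited by $M_\tau$ forward curves in $[0,\ell]\times[0,1]$. Each curve ends at its starting height and has vertical travel at most $2\cdot2^{-9M_\tau}\ell$.*

**Proof:** The pattern $P_\tau$ is visited by $M_\tau$ horizontal lines. It suffices to show that, in passing from $P_t$ to $P_{t+1}$, the vertical travel per unit of horizontal length grows by at most $2^{-9M_t}$.

Copy the curves for $P_t$ into each image by the map
$$(x,y)\mapsto(x_0+4^{-a}x,\ y(u0^{d_t}v)+4^{-a}y).$$
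This preserves vertical travel per unit length, and sends the height $y(z)$ to $y(uzv)$. At the copy of each client $(x,z)$, insert a vertical trip up and down across $J(uzv)$. Then all clients of the image are visited. There are at most $2\ell_tM_t^6$ trips, each shorter than $4^{-a-g}$, in an image of length $4^{-a}\ell_t$. Truncate heights above 1, which loses no client.

The curves of consecutive images in a block join up. Between blocks, and at the end in order to restore the starting height, add vertical segments of length at most 1. Each curve needs at most $M_{t+1}$ of these. The increase per unit length is thus at most
$$2M_t^6\,2^{-10M_t}+1/M_{t+1}\le2^{-9M_t},$$
by (2). ■

The converse shows that too few vehicles in every squad force a large potential. It tolerates a set of lanes that have been served by other means.

**Lemma 4.** *Let $0\le t\le K+1$. Let $\Gamma$ be a family of curves with positive integer ranks, and $E$ a set of at most $2^{d_t}/8$ lanes of $P_t$. Suppose that*

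*(i) every client of $P_t$ in a lane outside $E$ is touched by a curve of $\Gamma$;*

*(ii) $|\Gamma|\le2^{d_t}/8$;*

*(iii) for each $0\le\tau<t$, at most $2^{d_\tau}/8$ curves of $\Gamma$ have rank at most $b_{\tau+1}$.*

*Then $\Phi_\Gamma((0,\ell_t))\ge2^{-t}M_0\ell_t$.*

**Proof:** We use induction on $t$. For $t=0$, consider a column of clients and the interval $I$ of length $2\varepsilon_0$ centred at it. By Lemma 1, a curve that touches $m$ of these clients has waste at least $(m-1)|I|/12$ over $I$. At least $\frac78M_0^2$ clients are touched, by at most $\frac18M_0^2$ curves. So $\Phi_\Gamma(I)\ge M_0^2|I|/16\ge M_0|I|$. Now sum over the columns.

Assume the lemma for $t$, and consider $P_{t+1}$.

**Case 1:** *Some curve of rank greater than $b_{t+1}$ touches clients in two different lanes.* We have $\varepsilon_{t+1}\ge M_{t+1}^{-4}/2$. By Lemma 1, this curve has waste at least $M_{t+1}^{-10}/12$. Its weight is at least $M_{t+1}^{14}$, so the potential is at least $M_{t+1}^4/12\ge M_0\ell_{t+1}$.

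**Case 2:** *Every such curve touches clients in at most one lane.* Call these lanes, and the lanes of $E$, *dead*. By (ii), at most a quarter of all lanes are dead. Call a shorter string dead if all lanes extending it are dead. If $\theta_j$ is the fraction of dead strings of length $jg$, then
$$\theta_0\le\theta_1\le\dots\le\theta_8\le1/4 .$$

Draw a window $(u,v)$ from $\pi$, and draw $z\in\{0,1\}^{d_t}$ uniformly. Given $|u|=jg$, the string $uzv$ is uniform among strings of length $(j+1)g$. Hence $\Pr[u\text{ is dead}]\le1/4$, and
$$\Pr[u\text{ is not dead and }uzv\text{ is dead}]=\frac18\sum_{j=0}^7(\theta_{j+1}-\theta_j)\le\frac1{32}.$$
Call the window *good* if $E'=\{z:uzv\text{ is dead}\}$ has size at most $2^{d_t}/8$. By Markov's inequality, the probability that $u$ is not dead and the window is not good is at most $1/4$. So images for good windows fill at least half of $(0,\ell_{t+1})$.

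Fix one such image. Let $\Gamma'$ consist of the curves of rank at most $b_{t+1}$, pulled back under the similarity
$$(x,y)\mapsto(x_0+4^{-a}x,\ y(u)+4^{-a}y).$$
Let $(x,z)$ be a client of $P_t$ with $z\notin E'$. Some lane $z'$ extending $uzv$ is not dead. The client $(x_0+4^{-a}x,z')$ is therefore touched by a curve of rank at most $b_{t+1}$. The similarity maps $J(z)$ onto $J(uz)\supseteq J(z')$, so a curve of $\Gamma'$ touches $(x,z)$.

Thus $\Gamma'$ and $E'$ satisfy (i) for $P_t$. Conditions (ii) and (iii) for $\Gamma'$ follow from (iii) for $\Gamma$. Waste scales with length, so by induction the potential over this image is at least $2^{-t}M_0$ times its length. Summing over the images for good windows completes the proof. ■

### 3.1 Integrality Gap of the Linear Relaxation

**Theorem 1.** *For infinitely many $n$, there is an instance on $n$ points in the plane on which $\mathcal{LP}$ has integrality gap $\Omega(\log^*n)$, under both the Manhattan and the Euclidean distance.*

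**Proof:** Take $M_0=2^{K+6}$, $n_{t+1}=40M_t$ and $Q=[K]$. Let $B=2M_K$, $H=1$ and $X=16^B\ell$. Fill the strip with $16^B$ consecutive copies of $P^Q$, and apply Lemma 2. The instance has $n\le M^{O(1)}$ points, and $\log^*M=O(K)$.

For each $\tau\in[K]$, repeat the curves of Lemma 3 along the strip, and give them the ranks $M_\tau+1,\dots,2M_\tau$. These ranges are disjoint, and $2\cdot2^{-9M_\tau}\le16^{-2M_\tau}$. With horizontal lines for the unused ranks, we obtain a schedule that visits each client with at least $K$ curves. Giving weight $1/K$ to each route of Lemma 2(a) shows that $\mathcal{LP}$ has value at most $2B/K$.

Suppose $OPT\le kB$ for $k=10^{-4}$. Under either distance, Lemma 2(b) gives a $k$-fleet $\Gamma$ with allowance $4^B$ that visits all clients. By (1),
$$\Phi_\Gamma((0,X))\le22kX+kB\,8^B\le X .$$
On the other hand, $|\Gamma|\le kB\le M/8$, and $kb_{\tau+1}\le M_\tau/8$ for $0\le\tau\le K$. So Lemma 4 applies to every copy of $P^Q$, with $E=\emptyset$. It gives $\Phi_\Gamma((0,X))\ge2^{-K-1}M_0X=32X$, a contradiction. The gap is therefore at least $K/(2\cdot10^4)$. ■

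## 4 An Allocation Promise Problem

An *allocation instance* has a set $S$ of *items*, an integer $1\le h\le|S|$, a set $[K]$ of *goods*, and a nonempty set of *rounds*. Round $\rho$ specifies a set $U_\rho\subseteq S$. For each $s\in U_\rho$, it also specifies a family of subsets of $[K]$, which are called *acceptable* for $s$ in that round.

Given $Z\subseteq S$, round $\rho$ is *$\kappa$-servable* if we can choose an acceptable set for each $s\in U_\rho\setminus Z$ so that no good lies in more than $\kappa$ of the chosen sets.

**Lemma 5.** *For every integer $\kappa\ge1$ there is a constant $K$ for which it is NP-hard to distinguish the following cases.*

- ***Yes:*** *For some $Z$ with $|Z|\le h$, every round is 1-servable.*
- ***No:*** *For every $Z$ with $|Z|\le\kappa h$, fewer than 3/4 of the rounds are $\kappa$-servable.*

**Proof:** We use the following consequence of the PCP theorem and parallel repetition [3,4,17], in the regular form given by Feige's 3SAT-5 [11]. For every $\delta>0$ there are a finite alphabet $\Sigma$ and an integer $\Delta$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $L,R$ and right degree $\Delta$, and a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge $uw$, where $u\in L$ and $w\in R$. A labeling $\sigma$ of the vertices satisfies $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. One must decide whether some labeling satisfies all edges, or every labeling satisfies less than a $\delta$ fraction.

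Put $q=4\kappa$ and $\delta=1/(4\kappa^2q^\kappa)$. The items are the pairs $(u,f)$ with $u\in L$ and $f:\Sigma\to[q]$. Let $h=|S|/q$. There is a round for each $w\in R$, and $U_w$ consists of the items $(u,f)$ with $u$ adjacent to $w$.

An *option* for $w$ is an assignment $a=(a_u)$ of labels to the neighbours of $w$ for which all the values $\pi_{uw}(a_u)$ are equal. It *admits* $(u,f)$ if $f(a_u)\ne1$. By ordering the neighbours of $w$, we view options as elements of $\Sigma^\Delta$ and identify $U_w$ with $[\Delta]\times[q]^\Sigma$.

The goods are all maps $\varphi:\Sigma^\Delta\to[\Delta]\times[q]^\Sigma$. Their number $K$ depends only on $\kappa$. The acceptable sets for $s$ in round $w$ are
$$A(s,a)=\{\varphi:\varphi(a)=s\},\qquad a\text{ an option for }w\text{ that admits }s .$$

Suppose $\sigma$ satisfies all edges. Let $Z=\{(u,f):f(\sigma(u))=1\}$, which has size $h$. In round $w$, the option $a$ given by $\sigma$ admits every item of $U_w\setminus Z$. The sets $A(s,a)$ are pairwise disjoint, so we are in the Yes case.

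Conversely, suppose $|Z|\le\kappa h$ and at least 3/4 of the rounds are $\kappa$-servable. For each servable $w$, fix a valid choice of acceptable sets, and let $O_w$ be the set of options used. Then $|O_w|\le\kappa$. Indeed, if $A(s_i,a^i)$ were chosen for $\kappa+1$ distinct options $a^i$, then a good with $\varphi(a^i)=s_i$ for all $i$ would lie in $\kappa+1$ chosen sets.

For a neighbour $u$ of a servable $w$, define the list $C_{uw}=\{a_u:a\in O_w\}$. If $f$ is identically 1 on $C_{uw}$, no option of $O_w$ admits $(u,f)$, so $(u,f)\in Z$.

Call $u$ *light* if fewer than half of its items lie in $Z$. Since $|Z|\le|S|/4$, at least half of $L$ is light. The lists of a light vertex are nonempty. Moreover, no $q^\kappa$ of them are pairwise disjoint. Otherwise a random $f$ would be identically 1 on one of them with probability at least $1-(1-q^{-\kappa})^{q^\kappa}>1/2$. So the union $C_u$ of a maximal disjoint family of these lists meets all of them, and $|C_u|\le\kappa q^\kappa$.

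Label each light $u$ with a random element of $C_u$. Label each servable $w$ with the common projection of a random option in $O_w$. Label a vertex arbitrarily if this gives it no label. By biregularity, at least a quarter of the edges join a light vertex to a servable one. Each of these is satisfied with probability at least $1/(\kappa^2q^\kappa)$. Hence some labeling satisfies at least a $\delta$ fraction of the edges. ■

## 5 Minimum Vehicle Routing in the Manhattan Plane

**Theorem 2.** *For every constant $c\ge1$, it is NP-hard to approximate minimum vehicle routing within a factor $c$, even when $V\subset\mathbb Z^2$ and $d$ is the Manhattan distance. Coordinates and $D$ are given in binary.*

**Proof:** Fix an integer $k\ge2c$. Take an allocation instance from Lemma 5 with $\kappa=10^4k$.

Any sufficiently large $n_{K+1}$ determines parameters satisfying (2): for $t=K,\dots,0$, let $M_t$ be the largest power of two not exceeding $n_{t+1}/40$. As $n_{K+1}$ grows, $M_0$ tends to infinity. Choose the least $n_{K+1}$ for which $M$ is at least the number of items, $M$ is at least the number of rounds, and
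$$M_0\ge10^4k\,4^K .$$
Then $M$ is at most linear in the size of the allocation instance. Also $M\ge2^{40M_0}$, which justifies the crude estimates below.

**The strip:** Let $G=2^K\ell$ and $H=2GM$. Number the items from 0. The *band* of item $s$ is the range of heights $[2Gs,2Gs+1]$.

1. A *tile* for round $\rho$ has length $3G$. Its middle third is divided into $2^K$ *slots* of length $\ell$, one for each $Q\subseteq[K]$. For each $s\in U_\rho$, slot $Q$ contains a translate of $P^Q$ in band $s$ if and only if $Q$ meets every set acceptable for $s$ in round $\rho$.
2. A *stage* consists of $M^2$ consecutive tiles for the same round.
3. A *pass* consists of one stage for each round. Its length $Y$ satisfies $H\le Y\le3GM^3\le M^6$.
4. The strip consists of $M^{20}$ passes, so $X=M^{20}Y$. We set $B=(h+1)M\le2M^2$.

All patterns in one band use the same $M$ lanes.

Apply Lemma 2 to this strip. The resulting instance has $M^{O(1)}$ points. After multiplication by $6\cdot4^BM^2$, its coordinates and $D$ are integers with $O(B)$ bits. So the reduction takes polynomial time. The two lemmas below show that $OPT<2B$ in the Yes case and $OPT>kB\ge 2cB$ in the No case, which proves the theorem.

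**Lemma 6.** *In the Yes case, some schedule visits all clients of the strip. Hence $OPT\le2B-1$.*

**Proof:** Use the $hM$ ranks $M+1,\dots,B$ for horizontal lines along all lanes of the items in $Z$. For $t\in[K]$, let *squad $t$* consist of the ranks $M_t+1,\dots,2M_t$. These ranges are disjoint and lie in $[M]$.

For each round $\rho$, fix pairwise disjoint acceptable sets $A_s$ for $s\in U_\rho\setminus Z$. At the start of a stage for $\rho$, every squad $t\in A_s$ moves to band $s$. If a slot $Q$ of this stage contains a pattern in band $s$, then $Q$ meets $A_s$. One squad $t\in Q\cap A_s$ moves to the starting heights given by Lemma 3 and visits that pattern. All other movement is horizontal.

Outside the patterns, a curve of squad $t$ travels vertically at most 1 per slot and at most $H$ per stage. Its total vertical travel is at most
$$2\cdot2^{-9M_t}X+\frac X\ell+\frac{HX}{3GM^2}\le3\cdot2^{-9M_t}X\le16^{-2M_t}X .$$
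Its rank is at most $2M_t$, so this is a schedule. Now apply Lemma 2(a). ■

**Lemma 7.** *If $OPT\le kB$, then the allocation instance is not in the No case.*

**Proof:** By Lemma 2(b), a $k$-fleet with allowance $H$ visits all clients of the strip. Let $b=b_{K+1}$, so that $2^b=M^{14}$. Call a curve *fast* if its rank is at most $b$, and *slow* otherwise. Write $\Phi$ for the potential of the fast curves.

We first choose a pass. Since $H\le X/M^{20}$, inequality (1) gives $\Phi((0,X))\le23kX$. There are at most $2kM^2$ slow curves, each with waste at most $22M^{-28}X+H$. Their total waste, averaged over the passes, is at most
$$2kM^2\,(22M^{-22}+M^{-14})<M^{-10}/48 .$$
By Markov's inequality, there is a pass over which $\Phi\le46kY$ and the slow curves have total waste less than $M^{-10}/12$. From now on we consider only this pass.

Visiting clients at two different heights in the pass costs waste at least $M^{-10}/12$, by Lemma 1 with $\varepsilon=M^{-2}/2$. So each slow curve visits clients in at most one lane of one band. Call these lanes *occupied*. There are at most $kB\le2khM$ of them. Let $Z$ be the set of items with more than $M/8$ occupied lanes. Then $|Z|\le16kh\le\kappa h$.

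All stages have the same length. So in at least 3/4 of them, $\Phi$ is at most $184k$ times that length. Each such stage contains a tile, occupying an interval $T$, with
$$\Phi(T)\le552kG .\tag{3}$$
We show that the round $\rho$ of any such tile is $\kappa$-servable.

Let $\Gamma_s$ be the set of fast curves that visit a client of band $s$ in this tile. Distinct bands are at least $G$ apart, and all clients are at least $G$ from the ends of $T$. By Lemma 1, a curve that belongs to $m$ of the sets $\Gamma_s$ has waste at least $(m-1)G/9$ over $T$. By (3), these numbers $m-1$, over the curves with $m\ge1$, sum to at most $4968k$. Hence, for each $t\in[K]$,
$$\sum_s|\{\gamma\in\Gamma_s:\mathrm{rank}(\gamma)\le b_{t+1}\}|\le kb_{t+1}+4968k\le1250kM_t .$$
Let $A_s$ be the set of $t\in[K]$ for which more than $M_t/8$ curves of $\Gamma_s$ have rank at most $b_{t+1}$. Each good then lies in at most $10^4k=\kappa$ of the sets $A_s$.

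It remains to show that $A_s$ contains an acceptable set for every $s\in U_\rho\setminus Z$. Suppose it does not. Then $Q=[K]\setminus A_s$ meets every acceptable set, so the tile contains $P^Q$ in band $s$. We apply Lemma 4 to this pattern, with $t=K+1$, $\Gamma=\Gamma_s$, and $E$ the set of occupied lanes of $s$.

- We have $|E|\le M/8$ because $s\notin Z$.
- Condition (i) holds because only fast curves visit the clients in the other lanes.
- Condition (ii) holds because $|\Gamma_s|\le kb\le M/8$.
- For $\tau\in Q$, condition (iii) says exactly that $\tau\notin A_s$. For every other $\tau$, it holds because $kb_{\tau+1}\le1120kM_\tau\le M_\tau^2/8=2^{d_\tau}/8$.

The lemma gives
$$\Phi(T)\ge2^{-K-1}M_0\ell=\frac{M_0G}{2\cdot4^K}\ge5000kG,$$
contradicting (3). So at least 3/4 of the rounds are $\kappa$-servable for a set $Z$ of size at most $\kappa h$. This proves the lemma, and with it Theorem 2. ■

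**Corollary 3.** *With numbers given in binary, approximation within any constant factor is also NP-hard for points in the $\ell_\infty$ plane, and for a designated set of clients in an edge-weighted planar grid. In both settings, and in the Manhattan plane, the same holds for covering the clients by the fewest rooted closed tours of bounded length.*

**Proof:** The map $(x,y)\mapsto(x+y,x-y)$ turns $\ell_1$ distances into $\ell_\infty$ distances. The horizontal and vertical lines through the points of $V$ form a planar grid whose shortest paths realize the Manhattan distances. Finally, a route extends to a tour of length at most $2D$, and the clients on such a tour can be covered by two routes. So the two optima differ by a factor of at most 2, as observed in [16]. ■

## References

1. E. M. Arkin, R. Hassin, and A. Levin. Approximations for minimum and min-max vehicle routing problems. *Journal of Algorithms*, 59, 2006.
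2. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 1998.
3. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.
4. S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM*, 45, 1998.
5. D. Chakrabarty, P. Goyal, and R. Krishnaswamy. The non-uniform $k$-center problem. *Proc. ICALP*, 2016.
6. P. Chalermsook and J. Chuzhoy. Resource minimization for fire containment. *Proc. SODA*, 2010.
7. C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33, 2004.
8. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006. (Markov's inequality, Chapter 3.)
9. I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34, 2005.
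10. M. Dufay, C. Mathieu, and H. Zhou. An approximation algorithm for distance-constrained vehicle routing on trees. *Proc. STACS*, 2023.
11. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45, 1998.
12. Z. Friggstad and C. Swamy. Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. *Proc. STOC*, 744–753, 2014.
13. A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*, 109, 2009.
14. C.-L. Li, D. Simchi-Levi, and M. Desrochers. On the distance constrained vehicle routing problem. *Operations Research*, 40:790–799, 1992.
15. V. Nagarajan and R. Ravi. Minimum vehicle routing with a common deadline. *Proc. APPROX*, 2006.
16. V. Nagarajan and R. Ravi. Approximation algorithms for distance constrained vehicle routing problems. *Networks*, 59:209–214, 2012.
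17. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.
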